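# Opposing Signals Decide Which Features Survive Constant-Step SGD in Diagonal Linear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Rosenfeld and Risteski found that small groups of examples with cancelling gradients dominate neural network training. They suggested that the resulting oscillation makes a network give up the features these examples carry. We prove an exact form of this for two-layer diagonal linear networks with logistic loss. The result holds for mini-batch SGD on every dataset, from generic initialization, at every sufficiently small constant step size.

Every feature that occurs in an opposing group is suppressed. Losing it can put further examples in opposition, whose features are suppressed in turn. The weights reached by this cascade are $O(\log\log t)$. If any feature escapes, the predictor grows like $\log t$ and converges in direction to an $\ell_1$ max-margin classifier on the features that remain. Gradient flow solves a different margin problem.

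When the cascade stops at the initial opposing examples, full-batch gradient descent with an arbitrarily small summable perturbation solves the same problem as SGD, through instability at the edge of stability. On a Gaussian model, one contradictory pair lowers the limiting test error of both methods from $1/2$ to $0$, while that of gradient flow stays at $1/2$.

## 1 Introduction

The theory of implicit bias gives a consistent account of long training on data that a network can fit. The weights diverge, and their direction approaches a stationary point of the margin (Lyu and Li, 2020). Discrete steps and mini-batches lead to the same margin problem as gradient flow (Schechtman and Schreuder, 2025). Natural data, however, contain conflicts that no model can resolve. In text, for instance, one context is followed by different tokens.

Rosenfeld and Risteski (2023) showed experimentally that conflicting examples have an influence far beyond their number. They found groups of examples that share a strong feature and pull on it in opposite directions, and called these *opposing signals*. Under gradient flow, the network's response to such a feature kept growing. Under discrete steps it oscillated and then decayed. They proposed that this acts as a regularizer, and asked whether its benefit can be had without the instability. Their analysis stops before the oscillation begins, and they leave the formal definition of an opposing signal open.

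This leaves a concrete question: **given a dataset, which features does the network eventually give up, and what does it learn from the rest?** We answer it for diagonal linear networks, a standard model for the effects of step size and batch noise. The answer is not confined to the conflicting examples. One pair can remove arbitrarily many features that neither of its members contains.

**Summary of contributions.** The first four results concern two-layer diagonal linear networks with small step sizes.

- We define the surviving features by a deletion process on the dataset, and determine the limit of constant-step SGD for every dataset (Theorem 3.1). We do not assume separability, a small initial loss, or that the direction converges.
- Gradient flow, and gradient descent with a sufficient-decrease rule, solve a different problem, with no cascade (Theorem 3.2).
- Full-batch gradient descent solves the SGD problem whenever its loss and sharpness stay bounded. We remove this condition for slightly perturbed runs, on datasets where the cascade stops at the initial opposing examples (Theorem 4.1).
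- The difference can decide generalization (Corollary 4.2).
- For ReLU networks of any depth we prove a conditional analogue, concerning the features of one conflicting input (Proposition 4.3).

## 2 Defining Opposing Signals and the Features They Reach

Fix examples $(x_i,y_i)\in\mathbb R^d\times\{\pm1\}$, $i\le n$. An example *touches* a set $K$ of features if it has a nonzero coordinate in $K$. We discard features that no example touches.

An **opposing group on $K$** is a set of examples with weights $\omega_i>0$ such that $\sum_i\omega_iy_ix_i$ vanishes on $K$. The simplest case is one input that occurs with both labels, in any proportion. Unions of opposing groups are opposing groups. Let $O$ be the largest one on $[d]$, which may be empty.

A set $K$ is **unopposed** if some $\beta$ supported in $K$ has $y_i\langle\beta,x_i\rangle>0$ for every example touching $K$. Adding such vectors shows that unions of unopposed sets are unopposed. Let $H$ be the largest unopposed set, and let $S=[d]\setminus H$.

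**Identifying the surviving features.** Start from $K=[d]$. Delete from $K$ every feature touched by an opposing group on $K$, and repeat. This cascade ends at $H$.

To see this, suppose $H\subseteq K$. The vector $\beta$ for $H$ gives every example a nonnegative margin, and the weighted margins of an opposing group sum to zero. So no member of the group touches $H$, and $H$ is never deleted. When the process stops, Gordan's theorem shows that $K$ is unopposed.

**An example.** Let the signed inputs $y_ix_i$ be
$$\pm(e_0-e_1),\qquad 2e_k\pm e_{k+1}\quad(1\le k<m),\qquad e_{m+1}.$$
The all-ones vector vanishes on the first pair and separates everything else, so $O$ is just that pair. Deleting features $0$ and $1$ turns $2e_1\pm e_2$ into an opposing pair. This deletes feature $2$, and so on down the chain. Only feature $m+1$ survives.

## 3 Understanding the Long-Run Effect of Opposing Signals

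### 3.1 Intuition for Why Cancelling Gradients Remove Features

In a two-layer model, gradient steps act multiplicatively. A step and its reversal multiply a weight by $(1+\epsilon)(1-\epsilon)<1$. An example whose loss stays away from zero therefore keeps shrinking every feature it touches. Well-classified examples cannot compensate at large scale, because their gradients are exponentially small in their margins.

Once a feature is held back, examples that depended on it may also fail to reach zero loss. They then shrink their own features. Gradient flow has no second-order term. It can let the features of an opposing group grow, provided their contributions cancel on that group.

### 3.2 Theoretical Analysis on an Arbitrary Dataset

**Model.** The network is $x\mapsto\langle\beta,x\rangle$ with $\beta=u\odot v$, and both layers are trained. The loss is
$$L=\frac1n\sum_i\ell(y_i\langle\beta,x_i\rangle),\qquad \ell(m)=\log(1+e^{-m}).$$
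We use the rotated parameters $\theta=(u+v,\,u-v)/\sqrt2$, which does not change any of the algorithms. An initialization is *generic* if $\theta_0$ has no zero coordinate. *Sharpness* is the top eigenvalue of $\nabla^2L(\theta)$.

**Setup.** Each SGD step draws an independent probability vector $w\in\mathbb R^n$ from a fixed distribution. It then takes a gradient step of size $\eta$ on $\sum_iw_i\ell(y_i\langle\beta,x_i\rangle)$. We assume that $\mathbb Ew$ is uniform and that $\mathbb E[ww^\top]$ is invertible. This covers batches of any size drawn with replacement, and batches of size less than $n$ drawn without replacement.

**Results.** We compare two margin problems:
$$\gamma_{\rm step}=\max\Big\{\min_{i\text{ touches }H}y_i\langle\beta,x_i\rangle:\ \|\beta\|_1\le1,\ \beta_S=0\Big\},\tag{1}$$
$$\gamma_{\rm flow}=\max\Big\{\min_{i\notin O}y_i\langle\beta,x_i\rangle:\ \|\beta\|_1\le1,\ \langle\beta,x_i\rangle=0\text{ for }i\in O\Big\}.\tag{2}$$

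**Theorem 3.1 (The limit of SGD).** *For every dataset there is $\eta_0>0$ such that, for every $\eta\in(0,\eta_0]$ and every generic initialization, SGD almost surely satisfies:*

*(i) $\|u_{t,S}\|^2+\|v_{t,S}\|^2=O(\log\log t)$.*

*(ii) If $H\ne\emptyset$, then $\|\beta_t\|_1=\Theta(\log t)$, and $\beta_t/\|\beta_t\|_1$ converges to a maximizer of (1).*

The difficulty is that the loss need not decrease and the iterates need not settle. Different examples can also be in conflict at different scales. We construct a potential that almost decreases for *every* choice of batch, and use it to freeze the large features one scale at a time. All proofs are in Appendix B.

**Theorem 3.2 (The limit of stable training).** *Suppose some example lies outside $O$. Under gradient flow from a generic initialization, $\|\beta_t\|_1\to\infty$ and $\beta_t/\|\beta_t\|_1$ converges to a maximizer of (2).*

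*The same holds for full-batch gradient descent with step sizes $\eta_t\le\eta_1$ such that $\sum_t\eta_t=\infty$ and*
$$L(\theta_{t+1})\le L(\theta_t)-\kappa\eta_t\|\nabla L(\theta_t)\|^2\quad\text{for all }t.$$
*Here $\kappa>0$ is arbitrary, and $\eta_1>0$ depends on the data, $\theta_0$ and $\kappa$.*

Problem (1) does not involve $\eta$, so shrinking the step does not close the gap. In the example of Section 2, the gradient flow limit puts positive weight on features $0,\dots,m-1$. SGD converges in direction to $e_{m+1}$, however small its constant step is.

## 4 The Interplay of Opposing Signals and the Edge of Stability

In a full batch, opposing gradients can cancel exactly, so one might expect the effect to disappear. But this balance becomes unstable as the shared features grow.

To keep a run from resting exactly on an unstable balance, we allow a vanishing relative perturbation:
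$$\theta_{t+1}=\theta_t-\eta\nabla L(\theta_t)+\xi_t\odot\theta_t.\tag{3}$$
The $\xi_t$ are independent and uniform on $[-\sigma_t,\sigma_t]^{2d}$, where $\sigma_t=\sigma/(t+1)^2$ and $0\le\sigma\le\eta$. Their total size over all time can be made arbitrarily small.

**Theorem 4.1 (Full batch).** *For every dataset there is $\eta_0>0$ such that the following hold for (3), with $\eta\in(0,\eta_0]$ and a generic initialization.*

*(a) Every run with bounded loss and bounded sharpness satisfies conclusions (i) and (ii) of Theorem 3.1.*

*(b) Suppose $\sigma>0$, $H\neq\emptyset$, and every example outside $O$ touches $H$. Then, almost surely:*

- *Conclusions (i) and (ii) hold.*
- *For each $\epsilon>0$, the sharpness exceeds $2/\eta+\epsilon$ at only $(\log T)^{O(1)}$ of the first $T$ steps.*
- *If $\gamma_{\rm flow}>\gamma_{\rm step}$, the upper limit of the sharpness is at least $2/\eta$.*

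Thus, in the setting of (b), if using the opposed features would improve the margin, training returns to the edge of stability forever.

### 4.1 One Pair Can Decide Generalization

Let $y$ be a uniform sign and let $x=(y,\alpha g)$, where $g\sim\mathcal N(0,I_k)$ is independent of $y$. The first feature is the signal and the others are a large background. Draw $n$ training examples. The *opposing pair* consists of one further background-only input $(0,\alpha g_0)$, included once with each label.

**Corollary 4.2.** *Let $k\ge16(n+1)$ and $\alpha>2\sqrt n$. With probability at least $1-e^{-k/32}$ over the data, the test error has the following limits. Initializations and step sizes are as in the theorems above.*

| Training method | Without the pair | With the pair |
|---|---|---|
| Gradient flow, or descent as in Theorem 3.2 | $1/2$ | $1/2$ |
| Constant-step SGD, or (3) with $\sigma>0$ | $1/2$ | $0$ |

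So in this model, enforcing sufficient decrease at every step removes the whole benefit of the opposing signal.

### 4.2 Additional Findings for Deep ReLU Networks

Consider a bias-free ReLU network $f(\theta;x)=\langle v,\phi(\theta;x)\rangle$ of depth at least two. Train all layers on the logistic loss with unperturbed full-batch gradient descent. Suppose that one input $x_0$ occurs with both labels.

**Proposition 4.3.** *For all but finitely many $\eta>0$ and almost every initialization, the following holds. Suppose the loss stays bounded, $\|\theta_t\|\to\infty$, and $\theta_t/\|\theta_t\|\to\bar\theta$, where $\bar\theta$ has positive margin on all the other inputs. Then $\phi(\bar\theta;x_0)=0$.*

A bounded loss requires only that the contributions of the last hidden layer cancel on $x_0$. Under these hypotheses, gradient descent forces each of them to vanish in the limit direction.

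## 5 Discussion and Future Work

**Spurious features.** The cascade does not distinguish good features from bad ones. It helps in Corollary 4.2 because the conflict lies in the background. A conflict that touched the signal would suppress the signal.

**Scope.** The sets $H$ and $S$ depend on exact zeros, so the results say most about sparse features, such as word counts. On fully dense data, any opposing group gives $H=\emptyset$. The theorems are asymptotic. The threshold $\eta_0$ comes from a compactness argument, and we do not bound the time at which the limit becomes visible.

**Open problems.** For full-batch runs on general datasets, we have not proved the boundedness assumed in Theorem 4.1(a). We also do not know the right form of the cascade for ReLU networks, where training changes which neurons an example touches.

## 6 Conclusion

In diagonal linear networks, opposing signals determine which features constant-step SGD can use in its limiting direction. These features can be computed from the data before training. The limit can differ completely from that of gradient flow, even when only two examples conflict.

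## A Related Work

**Implicit bias in classification.** The closest result is that of Ji and Telgarsky (2019), who treat linear predictors on arbitrary data. Our set $O$ is their non-separable part, and Theorem 3.2 is the two-layer, $\ell_1$ counterpart of their theorem. No cascade appears in their setting. The $\ell_1$ bias of diagonal networks on separable data is known; see Moroshko et al. (2020). Lyu and Li (2020) and Schechtman and Schreuder (2025) cover general homogeneous networks. They require every example to reach a positive margin, which an opposing group rules out.

**Step size and noise.** It is known that noise and large steps shrink weights and favour sparse features (HaoChen et al., 2021; Andriushchenko et al., 2023; Chen et al., 2023). Even et al. (2023) express the bias of convergent runs in diagonal regression through accumulated squared gradients. We use the same second-order shrinkage. What we add is the exact set of features it removes in classification, with a global convergence proof.

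**The edge of stability.** Cohen et al. (2021) documented this regime, and Damian et al. (2023) explained its local mechanism. Liu et al. (2025) analyze a two-input regression model motivated by opposing signals. Kwag et al. (2026) study which groups of examples the instability favours. Tarmoun et al. (2026) and Nguyen et al. (2026) treat large steps on data that the model can separate, where the limit is still a max-margin direction.

**Borrowed techniques.** Lemma B.1 is similar in spirit to the perceptron cycling theorem (Block and Levin, 1970). Inequality (9) is the standard estimate for entropic mirror descent (Beck and Teboulle, 2003). The two-trajectory argument in Section B.3 adapts Jin et al. (2017).

## B Proofs of Theoretical Results

By rescaling, assume $\|x_i\|_\infty\le1$. Put
$$p_j=\theta_j^2/2,\qquad a_i=y_i(x_i,-x_i),\qquad m_i=\langle a_i,p\rangle,\qquad c_i=\frac1{1+e^{m_i}}.$$
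Each feature owns two coordinates of $p$, whose difference is its weight in $\beta$. Thus $m_i$ is the margin of example $i$. Write $p_K$ for the coordinates owned by $K$ and $|p_K|$ for their sum, which equals $(\|u_K\|^2+\|v_K\|^2)/2$.

Primes denote the next iterate. Both SGD and (3) take the form
$$p_j'=p_j(1+\nu_j)^2,\qquad \nu=\eta G+\xi,\qquad G=\sum_iw_ic_ia_i.$$
For SGD, $\sigma_t=0$. For (3), $w$ is uniform. We have $\|\nu\|_\infty\le2\eta\le\frac12$, so $p$ stays positive, and we may use
$$y-y^2\le\log(1+y)\le y-y^2/4\qquad(|y|\le\tfrac12).$$

We identify a vector $\beta$ of unit $\ell_1$ norm with the probability vector $\pi=(\beta_+,\beta_-)$. When the optimal margin is positive, problems (1) and (2) have the same maximizers as their versions on the simplex. Indeed, mass on both coordinates of a feature could be cancelled, and renormalizing would increase the margin.

Constants $c,C>0$ depend only on the data unless stated otherwise. Constants in $O(\cdot)$ may depend on anything except time. We decrease $\eta_0$ as needed.

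Before proving the main results, we construct the potential. Let $r_K$ be the largest $c_i$ among examples touching $[d]\setminus K$, or zero if there are none. Call a coordinate $j$ owned by $K$ *heavy* if $p_j\ge|p_K|/(4d)$.

**Lemma B.1.** *There are $\delta\in(0,1]$ and, for each nonempty $K$, a function $U_K$ with $0\le U_K(p)-\log|p_K|\le\frac12$, such that every step satisfies*
$$U_K(p')\le U_K(p)+e^{-\delta|p_K|}+r_K+2\sigma_t-\frac1{16d}\max_{j\text{ heavy}}\nu_j^2.\tag{4}$$

*Proof.* Work in the simplex on the coordinates of $K$, and let $q=p_K/|p_K|$. For a set $I$ of examples supported in $K$, let $\Pi_I$ be the set of probability vectors $\pi$ with $\langle a_i,\pi\rangle=0$ for all $i\in I$.

For every $\epsilon>0$ there is $\rho(\epsilon)>0$ with the following property. If $|\langle a_i,q\rangle|\le\rho(\epsilon)$ for all $i\in I$, then some $\pi\in\Pi_I$ has $\mathrm{KL}(\pi\|q)\le\epsilon$. Otherwise, for some fixed $I$, a sequence of counterexamples $q^{(k)}$ would converge to a point $\pi\in\Pi_I$. But then $\mathrm{KL}(\pi\|q^{(k)})\to0$.

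Choose $\epsilon_n>\dots>\epsilon_1>\epsilon_0=0$, in that order, such that
$$\sqrt{2\epsilon_n}\le\frac1{16d},\qquad \epsilon_k\le\frac{\epsilon_{k+1}}3,\qquad\sqrt{2\epsilon_k}\le\rho(\epsilon_{k+1}/3).$$
Take $2\delta\le\min_{k\ge1}\rho(\epsilon_k/3)$ for all $K$, and define
$$U_K(p)=\log|p_K|+\max_{I,\ \pi\in\Pi_I}\big[\epsilon_{|I|}-\mathrm{KL}(\pi\|q)\big].$$
The choice $I=\emptyset$, $\pi=q$ shows that the maximum lies in $[0,\epsilon_n]$. By Pinsker's inequality, a maximizer $(I,\pi)$ with $|I|=k$ has $\|\pi-q\|_1\le\sqrt{2\epsilon_k}$.

We claim that for every example supported in $K$,
$$\langle a_i,\pi\rangle>0\quad\Longrightarrow\quad\langle a_i,q\rangle\ge2\delta.\tag{5}$$
If this fails for $i$, then $i\notin I$, and $|\langle a_l,q\rangle|\le\rho(\epsilon_{k+1}/3)$ for all $l\in I\cup\{i\}$. This larger set achieves a value of at least $\frac23\epsilon_{k+1}>\epsilon_k$, contradicting maximality.

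Now let $(I,\pi)$ be a maximizer at $p'$. Using it as a candidate at $p$ gives
$$U_K(p')-U_K(p)\le\sum_j\pi_j\log\frac{p_j'}{p_j}\le2\langle\pi,\nu\rangle-\frac12\sum_j\pi_j\nu_j^2.$$
For small $\eta$, we have $\|q'-q\|_1\le\min(\delta,\frac1{16d})$. Heavy coordinates therefore have $\pi_j\ge\frac1{8d}$. By (5) at $p'$, an example supported in $K$ has either $\langle a_i,\pi\rangle\le0$ or $m_i\ge\delta|p_K|$. Hence $\langle\pi,G\rangle\le e^{-\delta|p_K|}+r_K$, which proves (4). ∎

Summing (4) from just after the last time at which $|p_K|\le\delta^{-1}\log(M+1)$, or from $t$ if there is none, gives
$$\sum_{s=t}^{t+M-1}r_K(s)\le1\quad\Longrightarrow\quad|p_K(t+M)|\le C\big(|p_K(t)|+\log(M+1)\big).\tag{6}$$
Taking $K=[d]$, we obtain $|p(t)|\le C_0\log t$ for all large $t$, deterministically, with $C_0\ge1$.

When $H\ne\emptyset$, let $B$ be the set of examples touching $H$. Write
$$h_i=\eta w_ic_i,\qquad h=\sum_{i\in B}h_i,\qquad r=r_S=\max_{i\in B}c_i,\qquad m=\min_{i\in B}m_i.$$

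**Lemma B.2.** *If $H\neq\emptyset$, then almost surely $\sum_{s<t}h(s)$ and $\sum_{s<t}r(s)$ are $O(\log\log t)$. For (3) this holds on every run.*

*Proof.* Let $\pi$ maximize (1). Only examples in $B$ act on its support. So for small $\eta$, each step raises $\langle\pi,\log p\rangle$ by at least
$$2\gamma_{\rm step}h-2h^2-C\sigma_t\ge\gamma_{\rm step}h-C\sigma_t.$$
Since $\langle\pi,\log p\rangle\le\log|p|$, the first bound follows.

The conditional mean $\bar h$ of $h$ is at least $\eta r/n$. For (3), $\bar h=h$. For SGD, $\exp\sum_{s<t}(\bar h(s)/2-h(s))$ is a nonnegative supermartingale, because $e^{-h}\le1-h/2$. It is almost surely bounded, which gives the second bound. ∎

The next lemma reduces the main results to a return property:

> **(R)** For all large $t$, some $s\in[t-\log^Ct,\,t]$ has $|p_S(s)|\le C\log\log t$.

**Lemma B.3.** *A run that satisfies (R), and the bounds of Lemma B.2 if $H\ne\emptyset$, satisfies conclusions (i) and (ii).*

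*Proof.* Fix $a>0$. By (R) and (6), for all large $t$,
$$r(s)\le s^{-a}\text{ on }[t-\log^Ct,\,t)\quad\Longrightarrow\quad|p_S(t)|\le C_1\log\log t.\tag{7}$$
If $H=\emptyset$, then $r_S=0$ and we are done.

Otherwise let $q=p_H/|p_H|$ and $\mu(q)=\min_{i\in B}\langle a_i,q\rangle$. Define
$$e=2\sum_{i\in B}h_i\big(\langle a_i,q\rangle-\mu(q)\big)+3h^2+C\sigma_t.$$
Expanding the update gives, for every probability vector $\pi$ on the coordinates of $H$,
$$\log|p_H'|\le\log|p_H|+2h\mu(q)+e,\tag{8}$$
$$\mathrm{KL}(\pi\|q')\le\mathrm{KL}(\pi\|q)-2h\big(\mu(\pi)-\mu(q)\big)+e.\tag{9}$$
We have $\langle a_i,q\rangle-\mu(q)\le(m_i-m+2|p_S|)/|p_H|$. If $m\ge0$, then also $c_i(m_i-m)\le e^{-m}\le2r$, so
$$e\le Cr\left(\frac{1+|p_S|}{|p_H|}+r\right)+C\sigma_t.\tag{10}$$

*Finding a starting time.* Lemma B.2 has two consequences. First, $\sum_sr(s)/\sqrt{\log s}<\infty$. Second, $r>t^{-1/2}$ at only $O(\sqrt t\log\log t)$ times in $[t,2t]$. So for large $t$, this interval contains $t^{1/3}$ consecutive times with $m(s)\ge\frac13\log s$.

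Let $T$ be the end of a sufficiently late such stretch. By (7), $|p_H(T)|\mu(q_T)\ge\frac14\log T$. Hence $\mu(q_T)\ge\gamma_0:=1/(4C_0)$.

*Induction.* We show that for all $t\ge T$,
$$|p_S(t)|\le C_1\log\log t,\qquad|p_H(t)|\ge\tfrac15\log t,\qquad\mu(q_t)\ge\gamma_0/2.\tag{11}$$
These bounds imply $r(t)\le t^{-a}$ with $a=\gamma_0/20$. By (10), they also imply $e(t)\le r(t)/\sqrt{\log t}+C\sigma_t$. Suppose they hold on $[T,t)$.

The first bound at time $t$ follows from (7).

For the second, choose $s\in[\max(T,t/2),t]$ with $m(s)\ge\frac13\log s$. Then $|p_H(s)|\ge\frac14\log s$. While $\mu(q)\ge0$, a step lowers $\log|p_H|$ by at most a constant times the perturbation size. So the second bound follows.

For the third, let $s$ be the last time in $[T,t]$ with $\mu(q_s)\ge\gamma_0$. Summing (9) with $\pi=q_s$ gives $\mathrm{KL}(q_s\|q_t)\le\sum_{T\le l<t}e(l)\le\gamma_0^2/8$, provided $T$ is large. Pinsker's inequality completes the induction.

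*Convergence.* We now have $\sum e<\infty$, and (8) forces $\sum h=\infty$. For every maximizer $\pi$ of (1), inequality (9) shows that $\mathrm{KL}(\pi\|q_t)$ converges and that $\sum h(\gamma_{\rm step}-\mu(q))<\infty$. So a subsequence of $q_t$ tends to some maximizer $\pi^*$. The limit of $\mathrm{KL}(\pi^*\|q_t)$ must then be zero. Together with (11), this proves (i) and (ii). ∎

### B.1 Proof of Theorem 3.1

It remains to prove (R). Fix a large $t$, and put
$$\lambda=\lceil\log t\rceil,\qquad D=\lceil16/\delta\rceil,\qquad M_k=\lambda^{40D^{d-k}}\quad(0\le k\le d).$$

*Batches do not cancel for long.* Since $\mathbb E[ww^\top]$ is invertible and $|\langle w,z\rangle|\le\|z\|_\infty$, there is $\kappa>0$ such that
$$\mathbb P\big(|\langle w,z\rangle|\ge\kappa\|z\|_\infty\big)\ge\kappa\quad\text{for all }z\in\mathbb R^n.$$
Call a time *$(j,k)$-active* if some example with $a_{ij}\ne0$ has $c_i>M_k^{-1/8}$. This is determined before the batch is drawn. Given the past, an active time has $|G_j|>M_k^{-1/3}$ with probability at least $\kappa$.

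From a fixed starting time, the probability that the first $\lambda^2$ active times all have $|G_j|\le M_k^{-1/3}$ is therefore at most $(1-\kappa)^{\lambda^2}$. A union bound and Borel–Cantelli give the following, almost surely, for all large $t$ and all $j,k$:

> **(∗)** Any subinterval of $[t-M_0,t)$ on which $|G_j|\le M_k^{-1/3}$ contains fewer than $\lambda^2$ times that are $(j,k)$-active.

*Freezing one feature at a time.* We construct nested time intervals $W_k$ of length $M_k$ and increasing sets $H_k$ of $k$ features. They will satisfy
$$c_i\le M_k^{-D/8}\quad\text{throughout }W_k\text{, for every example touching }H_k.\tag{12}$$
Start with $W_0=[t-M_0,t)$ and $H_0=\emptyset$. At stage $k$, let $K=[d]\setminus H_k$.

**Case 1: at some time in $W_k$, $|p_K|\le\delta^{-1}\log M_k$.** At that time, every example touching $H_k$ has
$$m_i\ge\tfrac D8\log M_k-1>|p_K|.$$
The features in $K$ contribute at most $|p_K|$ to any margin. So the restriction of $\beta$ to $H_k$ separates these examples, and $H_k$ is unopposed. Hence $S\subseteq K$ and $|p_S|\le\delta^{-1}\log M_0$. This is (R).

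**Case 2: there is no such time.** Then $e^{-\delta|p_K|}+r_K\le2/M_k$ on $W_k$. Also $1\le|p_K|\le C_0\log t$ there. Summing (4) gives
$$\sum_{s\in W_k}\max_{j\text{ heavy}}G_j(s)^2=O(\log\log t)\le\lambda.$$
Divide $W_k$ into blocks of length $M_k^{1/4}$. On some block the sum is at most $\lambda M_k^{-3/4}\le M_k^{-2/3}$.

Let $j$ be the largest coordinate of $p_K$ at the start of this block, so $p_j\ge|p_K|/(2d)$. While $j$ remains heavy, $|G_j|\le M_k^{-1/3}$, and $p_j$ changes by a total factor $1+o(1)$. By (4), $|p_K|$ grows over the block by a factor at most $e^{1/2+o(1)}$. Since $e^{1/2}<2$, the coordinate $j$ stays heavy throughout.

By (∗), the block has fewer than $\lambda^2$ times that are $(j,k)$-active. Since $M_k^{1/4}\ge\lambda^2M_{k+1}$, it contains an interval $W_{k+1}$ of length $M_{k+1}$ with none. Add the feature that owns $j$ to $H_k$. Because $M_k^{-1/8}=M_{k+1}^{-D/8}$, property (12) holds at stage $k+1$.

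At stage $d$ the set $K$ is empty, so Case 1 must eventually occur. ∎

### B.2 Proof of Theorem 3.2

We first set up notation for the opposing group. Let $A$ have rows $a_i$, $i\in O$, and let $z=Ap$. On the range of $A$, define $\Phi(z)=\frac1n\sum_{i\in O}\ell(z_i)$. Since $\sum_i\omega_iz_i=0$ with all $\omega_i>0$, we have $\Phi(z)\ge c\|z\|$. So $\Phi$ has a minimizer $z^*$. Let $g$ be its gradient within this subspace, and put
$$F=\langle g,z-z^*\rangle\ge\Phi(z)-\Phi(z^*).$$
The contribution of $O$ to the full-batch $G$ is $-A^\top g$. The columns of $A$ come in opposite pairs, so $z^*=Ab$ for some $b$ with all entries at least $1$.

We also have $\gamma:=\gamma_{\rm flow}>0$. Otherwise, by Gordan's theorem, a nontrivial nonnegative combination of the remaining $y_ix_i$ would lie in the span of the inputs in $O$. Adding a large multiple of $\omega$ would produce a larger opposing group.

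In this proof, $h$, $m$ and $\mu$ refer to the examples outside $O$, and $q=p/|p|$. Constants may also depend on $\theta_0$. We treat gradient descent. For gradient flow, replace differences by derivatives and omit the second-order terms.

Let $\Sigma_t=\sum_{s<t}\eta_s^2\|G(s)\|_\infty^2$. A step multiplies the product of a feature's two coordinates by $(1-\eta_s^2G_j^2)^2$. So while $\Sigma_t\le1$, these products are at least $c$, and $\|\nabla L\|^2\ge c\|G\|_\infty^2$. Sufficient decrease then gives $\Sigma_{t+1}\le\eta_1L(\theta_0)/(c\kappa)\le1$ for small $\eta_1$. By induction, $\Sigma_\infty\le1$. It follows that $|\log p_j|\le C\log(2+|p|)$.

Put $P=C+\sum_j(p_j-b_j\log p_j)$, with $C$ chosen so that $P\ge1+|p|/2$. The loss is bounded, so $z$ is bounded, $m\ge-C$, and $\sum_{i\notin O}h_i(m_i-m)\le Ch$. Using $F\ge0$, we obtain, for any maximizer $\pi$ of (2),
$$\log P'-\log P\le\frac{2h(m+C)}{P}+C\eta_t^2\|G\|_\infty^2,$$
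$$\langle\pi,\log p'-\log p\rangle\ge2\gamma h-2\eta_t^2\|G\|_\infty^2.$$

If $\sum h$ were finite, the first inequality would bound $p$. Then $h\ge c\eta_t$, contradicting $\sum\eta_t=\infty$. So $\sum h=\infty$. The second inequality gives $|p(t)|\ge c\exp(2\gamma\sum_{s<t}h(s))$. Hence $|p|\to\infty$, $P/|p|\to1$, and $\sum h|p|^{-1/2}<\infty$.

Now $(m+C)/P\le\mu(q)+O(|p|^{-1/2})$. Linear programming duality gives $\mu(q)\le\gamma+C\|Aq\|=\gamma+O(1/|p|)$. Subtracting the two displayed inequalities shows that
$$\mathrm{KL}(\pi\|q)+\log(P/|p|)$$
decreases by at least $2h(\gamma-\mu(q))_+$ per step, up to summable errors. Since $Aq\to0$, the last paragraph of the proof of Lemma B.3 applies. So $q$ converges to a maximizer of (2). ∎

### B.3 Proof of Theorem 4.1

The Hessian is
$$\nabla^2L=Q-\operatorname{diag}(G),\qquad Q=\frac1n\sum_i\ell''(m_i)(a_i\odot\theta)(a_i\odot\theta)^\top.$$

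**Part (a).** We show that bounds on the loss and sharpness at a point give a bound on $|p_S|$ there. Follow the cascade, and suppose the coordinates outside $K$ are bounded. For an opposing group on $K$, the sum $\sum_i\omega_im_i$ is then bounded. The loss bounds each $m_i$ from below, so every margin in the group is bounded. Hence $\ell''(m_i)$ is bounded away from zero on the group.

For each coordinate $j$ touched by the group, $Q_{jj}$ is therefore at least a positive constant times $p_j$. The sharpness bound now bounds $p_j$. By induction $p_S$ is bounded, so (R) holds and Lemma B.3 applies.

**Part (b).** No member of $O$ touches $H$, so $B$ is exactly the complement of $O$. We use $A,z,g,F,b$ from Section B.2.

*Step 1: the total oscillation is polylogarithmic.* Smoothness of $\Phi$ gives $\|g\|^2\le CF$. Also $g$ is bounded, and $F\ge c\|z\|$ for large $z$. Thus
$$(1+\|z\|)\|g\|^2\le CF.\tag{13}$$

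Let $\mathcal V$ be the set of vertices of $\{\pi:A\pi=0\}$ in the simplex on the coordinates of $S$. Write $p^\pi=\prod_jp_j^{\pi_j}$, and define
$$V=\sum_{\pi\in\mathcal V}p^\pi,\qquad E=\sum_{\pi\in\mathcal V}p^\pi\sum_j\pi_j(A^\top g)_j^2,\qquad P_S=\sum_{j\text{ owned by }S}(p_j-b_j\log p_j).$$
We have $\|\nu+\eta A^\top g\|_\infty\le h+\sigma_t$, and $\langle\pi,A^\top g\rangle=0$ for $\pi\in\mathcal V$. With $R=(h+\sigma_t)(1+|p_S|)$, it follows that
$$V'\le V-c\eta^2E+CR,$$
$$P_S'\le P_S-2\eta F+\eta^2\sum_jp_j(A^\top g)_j^2+C\eta^2\|g\|^2+CR.$$

To compare the second-order terms, choose $0\le\tilde p\le p_S$ with $A\tilde p=0$ and $|\tilde p|$ maximal. The support of $p_S-\tilde p$ carries no nonzero nonnegative null vector of $A$. By compactness, $|p_S-\tilde p|\le C\|z\|$.

Write $\tilde p=\sum_{\pi\in\mathcal V}\tau_\pi\pi$ with $\tau_\pi\ge0$. Taking geometric means in $\tau_\pi\pi_j\le p_j$ gives $\tau_\pi\le2d\,p^\pi$. So by (13),
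$$\sum_jp_j(A^\top g)_j^2\le2dE+CF.$$
For large $C_2$ and small $\eta$, the function $\Psi=P_S+C_2V$ is bounded below and satisfies
$$\Psi'\le\Psi-\eta F+CR.\tag{14}$$
By Lemma B.2 and $|p|=O(\log t)$, we conclude that $\sum_{s<t}(F(s)+r(s))=O(\log^2t)$.

*Step 2: a long calm period implies stability.* Let $\lambda=\lceil\log t\rceil$ and $N=\lambda^3$. Call $s\in[t,2t]$ *calm* if $F+r\le\lambda^{-40}$ at all times $s,\dots,s+N+1$. By Step 1, all but $O(\lambda^{45})$ times in $[t,2t]$ are calm.

During a calm period, $\|G\|=O(\lambda^{-20})$, and $\theta$ stays within $\lambda^{-16}$ of $\theta_s$. In this region the Hessian is $O(\lambda^{3/2})$-Lipschitz.

Condition on the run up to time $s$, and suppose $\eta\|Q_s\|\ge2+1/\lambda$. Let $\zeta$ be a unit top eigenvector of $Q_s$. The eigenvalue equation shows that the coordinatewise quotient $\zeta/\theta_s$ has norm $O(\sqrt\lambda)$.

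Fix all later perturbations. Take two values of $\xi_s$ that differ by $\tau\,\zeta/\theta_s$, and suppose both make $s$ calm. The difference $\Delta$ of the two trajectories satisfies
$$\Delta_{s+1}=\tau\zeta,\qquad\Delta_{l+1}=(I-\eta Q_s+E_l)\Delta_l,\qquad\|E_l\|\le\lambda^{-14}.$$
The matrix $I-\eta Q_s$ attains its norm at $\zeta$, and this norm is at least $1+1/\lambda$. Expanding the product gives
$$2\lambda^{-16}\ge\|\Delta_{s+N+1}\|\ge|\tau|\,(1+1/\lambda)^N\big(2-(1+\lambda^{-14})^N\big).$$
Hence $|\tau|\le e^{-\lambda^2/2}$. By Fubini's theorem, the conditional probability that $s$ is calm is $O(\sqrt\lambda\,e^{-\lambda^2/2}/\sigma_s)$, with a deterministic constant. This is summable over $t$ and $s\in[t,2t]$.

So almost surely, for large $t$, every calm time has sharpness at most $2/\eta+o(1)$. This proves the second claim. The loss is also bounded at calm times, so part (a) bounds $p_S$ there. Thus (R) holds, and Lemma B.3 proves the first claim.

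*Step 3: the sharpness keeps returning to $2/\eta$.* Suppose its upper limit is smaller than $2/\eta$. Let $X=L-\inf L$, where $\inf L=\Phi(z^*)$. The loss is smooth and convex in $p$, so $\|G\|^2\le CX$. Eventually $X\le F+2r$. By Step 1, some time in $[t/2,t]$ has $X\le t^{-1+o(1)}$.

While $X\le t^{-1/2}$, the Hessian changes by $o(1)$ along a step. The descent lemma then gives
$$X'\le X-\kappa\|\nabla L\|^2+t^{-2+o(1)}$$
for a fixed $\kappa>0$. By induction this holds up to time $2t$. Hence $\sum_{s=t}^{2t}\|\nabla L(\theta_s)\|^2\le t^{-1+o(1)}$.

By conclusion (i) and (14), $\Psi=O((\log\log t)^2)$. So every coordinate owned by $S$ is at least $t^{-o(1)}$. Since $\|\nabla L\|^2=2\sum_jp_jG_j^2$, summing over dyadic intervals gives $\sum_tG_j(t)^2<\infty$ for these coordinates. The same holds on $H$, where $|G_j|\le r$, by Lemma B.2 and $r(t)\le t^{-a}$.

For a maximizer $\pi$ of (2), we therefore have
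$$\log|p(t)|\ge\langle\pi,\log p(t)\rangle\ge2\gamma_{\rm flow}\sum_{s<t}h(s)-O(1).$$
But (8) and (11) give $\log|p(t)|\le2\gamma_{\rm step}\sum_{s<t}h(s)+O(1)$. Since $\sum h=\infty$, this forces $\gamma_{\rm flow}\le\gamma_{\rm step}$. ∎

### B.4 Proof of Corollary 4.2

An $(n+1)\times k$ standard Gaussian matrix has least singular value at least $\sqrt k-\sqrt{n+1}-s$ with probability at least $1-e^{-s^2/2}$ (Davidson and Szarek, 2001). Take $s=\sqrt k/4$. On this event there is a vector $b$ with
$$\langle b,g_i\rangle=y_i\quad(1\le i\le n),\qquad\langle b,g_0\rangle=0,\qquad\|b\|_1\le\sqrt k\,\|b\|_2\le2\sqrt n.$$
So in (2), with or without the pair, the best margin $\gamma'$ that uses only the background exceeds $1$. Any feasible $\beta$ has margin at most $|\beta_1|+\gamma'(1-|\beta_1|)$. Every maximizer therefore has $\beta_1=0$ and test error $1/2$.

Without the pair the data are separable, and (1) coincides with (2). With the pair, $O$ is that pair and $H=\{1\}$. Every other example touches $H$, and the unique maximizer of (1) is $e_1$, whose test error is zero. The test error is continuous in the direction of $\beta$, so the three theorems give the table. ∎

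### B.5 Proof of Proposition 4.3

Let $D$ be the depth, $N$ the number of parameters, and $T$ the gradient descent map.

Outside a closed null set, $L$ agrees locally with one of finitely many analytic functions $L_k$ on $\mathbb R^N$. Exclude those $\eta$ for which $1/\eta$ is an eigenvalue of some $\nabla^2L_k(0)$. Then each $\det(I-\eta\nabla^2L_k)$ is a nonzero analytic function. So preimages of null sets under $T$ are null, and almost every run avoids the closed null set.

The map $T$ is definable in the real exponential field, which is o-minimal (Wilkie, 1996). Hence there is a uniform bound $J$ on the number of isolated preimages of a point.

Suppose a run satisfies the hypotheses and $\phi(\bar\theta;x_0)\ne0$. Write $\rho=\|\theta_t\|$, $z=f(\theta;x_0)$ and $L=\psi(z)+R$, where $R$ is the loss on the other inputs. The gradient and Hessian of $R$ are exponentially small in $\rho^D$. The bounded loss keeps $z$ bounded, so $\psi''(z)$ is bounded away from zero. Differentiating in the output layer gives $\|\nabla z\|\ge\|\phi(\theta_t;x_0)\|=\Omega(\rho^{D-1})$.

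By Euler's identity, the radial part of a step is $O(1/\rho)$. The direction converges, so the whole step is $o(\rho)$. This gives $|\psi'(z)|=o(\rho^{2-D})$. Since $\|\nabla^2z\|=O(\rho^{D-2})$, we obtain
$$\nabla^2L=\psi''(z)\nabla z\nabla z^\top+o(1).$$
Thus $|\det\nabla T|\to\infty$ along the run. The run eventually stays in
$$\mathcal E=\{\theta:\ |\det\nabla T(\theta)|\ge2^{N+1}J,\ \ \|T\theta\|\le2\|\theta\|\}.$$

The area formula gives $\operatorname{vol}(\mathcal E\cap T^{-1}Y)\le2^{-N-1}\operatorname{vol}(Y)$ for every Borel set $Y$. Consider the points of a centered ball whose first $k$ iterates lie in $\mathcal E$. They land in a ball of $2^k$ times the radius, so they form at most a $2^{-k}$ fraction of the original ball.

The set of points that remain in $\mathcal E$ forever is therefore null. So is the set of initializations that ever reach it. ∎
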